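\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\mass}{mass}

\title{Root finding in growing networks with\\ unknown and adversarial attachment functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks in which each new vertex sends a fixed number $m\ge1$ of edges to earlier vertices, chosen in proportion to weights. Before every edge, the weights are reset by an adversary who knows the whole history. There are two restrictions. Every weight lies between $1$ and a constant times the degree. At size $n$, vertices of equal degree get equal weight, except that the oldest $n^\rho$ vertices may be treated individually, for a fixed $\rho<1$. The weights may also depend on i.i.d.\ hidden attributes with finitely many values.

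We show that a single centrality measure finds the root of every such network from one unlabeled snapshot. The measure is based on largest binary subtrees, has no parameters and is computed in linear time. For error tolerance $\ep$, the confidence set has size polynomial in $1/\ep$, uniformly in the network size and the adversary's strategy. The same ranking estimates the arrival time of each vertex up to a tight multiplicative error. Degree and Jordan centrality can both fail in this class. For trees the condition $\rho<1$ cannot be dropped: if all vertices may be treated individually, weights arbitrarily close to $1$ can hide the root from every algorithm that returns $o(\log n)$ vertices.
\end{abstract}

\section{Introduction}

Network archaeology asks what one unlabeled snapshot of a growing network reveals about its past, and in particular about its first vertex, the root. For many models the root can be confined to a set whose size depends only on the error tolerance. These theorems assume that the network followed one prescribed mechanism throughout its life, which a snapshot can hardly confirm. Banerjee and Huang \cite{BH23} argue that the attachment function should not be postulated, and that root finding should be understood under as few assumptions on it as possible. In this article we drop the assumption that there is a fixed attachment function at all. We ask whether the root can still be found when the function changes at every step, in response to the past, and is chosen by someone who wants to conceal the root.

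\subsection{Model definition}\label{sec:model}

Fix an integer $m\ge1$, a finite set $\XX$ of \emph{attributes} and a probability vector $\pi$ on $\XX$ with positive entries. On a first reading one may take $|\XX|=1$. Each vertex $v_n$, $n\ge0$, receives on arrival an attribute $x_n$ with law $\pi$, independent of the past. The multigraphs $\{\GG_n:n\ge1\}$ are built as follows.

\medskip\noindent
(i) $\GG_1$ consists of the root $v_0$ and a vertex $v_1$, joined by $m$ edges $e_1,\dots,e_m$.

\medskip\noindent
(ii) For $n\ge2$, the vertex $v_n$ attaches the edges $e_\ell$, $m(n-1)<\ell\le mn$, one at a time. Before $e_\ell$ is attached, positive weights $\omega_\ell(v_0),\dots,\omega_\ell(v_{n-1})$ are selected. Given everything so far, $e_\ell$ joins $v_n$ to $v_i$ with probability
\[
\frac{\omega_\ell(v_i)}{\sum_{k<n}\omega_\ell(v_k)},\qquad 0\le i<n.
\]

The weights may be any measurable function of the labeled history, of the attributes $x_0,\dots,x_n$ and of private randomness. A way of selecting them is called an \emph{attachment rule}. The observer sees only the undirected, unlabeled multigraph $\GG_n$. The attributes and the rule are hidden. The model of \cite{BH23} is the case $\omega_\ell(v)=f(\deg v)$ for a fixed function $f$.

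\subsection{Centrality measures and root finding algorithms}

A root finding algorithm with \emph{budget} $K$ and \emph{error tolerance} $\ep$ returns at most $K$ vertices, which include $v_0$ with probability at least $1-\ep$. The budget is \emph{stable} if it does not depend on $n$. Most algorithms return the top vertices under a centrality measure, such as the degree or Jordan centrality. The latter ranks the vertices of a tree by the size of their largest branch, smaller being better.

\begin{itemize}
\item[(i)] \emph{Trees.} Bubeck, Devroye and Lugosi \cite{BDL17} obtained stable budgets for uniform and linear preferential attachment. The optimal budgets in these models are studied in \cite{AFKLT24,CCLLR24}, and exact inference in \cite{CX21}. Jog and Loh \cite{JL16} treated sublinear attachment. Banerjee and Bhamidi \cite{BB22} proved polynomial budgets for Jordan centrality when $f$ is fixed, grows at most linearly and satisfies conditions on its Malthusian parameter.

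\item[(ii)] \emph{Degree centrality.} Under regularity assumptions on a fixed $f$, the largest degrees eventually belong to fixed vertices exactly when $\sum_k f(k)^{-2}<\infty$ \cite{BB21}. In this persistent regime, \cite{BH23} proves polynomial budgets for all $m\ge1$. In the non-persistent regime it constructs, for trees, confidence sets that grow slowly with $n$.

\item[(iii)] \emph{Cycles and noise.} Stable budgets are known for uniform recursive dags and uniform Cooper--Frieze graphs \cite{BCL23}. They are also known for a uniform attachment tree observed together with Erd\H{o}s--R\'enyi edges \cite{DLM26,BS26}. Devroye, Lugosi and Maitra \cite{DLM26} point out that robustness, including robustness to a misspecified model, has received little study.

\item[(iv)] \emph{Arrival times.} Estimation of the whole arrival order in uniform and linear preferential attachment trees is studied in \cite{BGLS24}. B\"aumler, Briend and Jorritsma \cite{BBJ26} give sharp tail bounds on the relative error for a single vertex of the uniform attachment tree.
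\end{itemize}

Each of these results concerns one growth mechanism that does not change in time.

\subsection{Our contribution}

We show that two features of degree-driven growth suffice for root finding: the weights are bounded below and at most linear in the degree, and young vertices of equal degree are treated alike. Theorem \ref{thm:main} gives one algorithm and one polynomial budget for all rules with these features (with given constants), for any fixed $m\ge1$. It also dates every vertex up to a tight factor. To our knowledge, this is the first stable budget that holds uniformly over time-varying or adaptively chosen attachment functions. For a fixed $f$, it covers both regimes of \cite{BH23} for every $m$ and needs no Malthusian condition.

Two further results show what is needed for this. By Proposition \ref{prop:fail}, neither degree nor Jordan centrality works throughout the class. By Theorem \ref{thm:hide}, no algorithm works for trees once the equal treatment of young vertices is dropped.

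Two ideas come from \cite{BH23}. Its budget lower bounds exploit the symmetry between vertices of equal degree, which we turn into the main hypothesis. Its continuous time embedding for $m>1$ keeps a new vertex inactive until all its edges are in place, and so does ours. Testing an algorithm against a constrained adversary follows the tradition of semi-random models \cite{BS95}.

Section \ref{sec:main} states the results. Section \ref{sec:embed} gives the embedding, Section \ref{sec:det} treats deterministic environments, and Section \ref{sec:unif} removes the adaptivity. Section \ref{sec:proof} proves Theorem \ref{thm:main}, and Section \ref{sec:neg} proves the two negative results.

\medskip\noindent
\textbf{Notation.} The letters $c,C$ denote positive constants that may change between occurrences. Constants, and the meaning of ``large'', depend only on $m$, $\pi$ and the parameters $C_f,\rho$ below. They never depend on the rule.

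A \emph{binary subtree} of a finite rooted tree $\bt$ is a subtree that contains the root and in which every vertex has at most two children. We write $o_T(v)$ for the number of children of $v$ in $T$, and call $v$ a leaf of $T$ if $o_T(v)=0$. Let $S(\bt)$ be the largest number of vertices, and $L(\bt)$ the largest number of leaves, of a binary subtree of $\bt$.

\subsection{Assumptions on attachment rules}

Fix $C_f\ge1$ and $\rho\in(0,1)$. A rule is \emph{admissible} if the following hold whenever $v_n$ attaches an edge $e_\ell$.

\medskip\noindent
(H1) $1\le\omega_\ell(v_i)\le C_f\deg(v_i)$ for all $i<n$.

\medskip\noindent
(H2) If $n^\rho<i,i'<n$, and $v_i,v_{i'}$ have the same degree and attribute, then $\omega_\ell(v_i)=\omega_\ell(v_{i'})$.

\medskip
Thus there is a history-dependent function $f_\ell$, with $1\le f_\ell(k,x)\le C_fk$, such that $\omega_\ell(v_i)=f_\ell(\deg v_i,x_i)$ for $i>n^\rho$. The vertices with $i\le n^\rho$, including the root, are subject only to (H1).

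\begin{remark}
After rescaling, every fixed $f$ with $\inf_kf(k)>0$ and $\sup_kf(k)/k<\infty$ is admissible. So is $f_\ell(k)=k^{\alpha_\ell}$ for an arbitrary, possibly history-dependent, sequence $\alpha_\ell\in[0,1]$. One may also multiply such weights by a fixed positive function of the attributes of the two endpoints. This covers fitness and homophily models with finitely many types.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{One algorithm for all admissible rules}

We first reduce the network to a tree. Call the $m$ edges brought by one vertex a \emph{bundle}. The bundles can be read off from the snapshot by the peeling procedure used in \cite{SMGS19}.

\begin{lemma}\label{lem:peel}
While at least two vertices of $\GG_n$ remain, delete any vertex of current degree $m$ and record its $m$ edges. This is always possible, and the recorded sets are exactly the bundles.
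\end{lemma}

\begin{proof}
Suppose that the current graph has an ordering $u_0,\dots,u_k$, $k\ge1$, in which the edges from each $u_i$, $i\ge1$, to its predecessors form a bundle. Then $u_k$ has degree $m$. If $u_i$ with $i\ge1$ has degree $m$, its edges are its own bundle. If $u_0$ has degree $m$, its edges are the bundle of $u_1$. In both cases the deletion removes one bundle and leaves an ordering of the same kind.
\end{proof}

Give the edges i.i.d.\ uniform labels, independent of the network, and \emph{retain} the edge with the smallest label in each bundle. The retained edges form a spanning tree $\TT_n$ of $\GG_n$, which we call the \emph{skeleton}. The same labels are used for all $n$. For $m=1$ we have $\TT_n=\GG_n$. In the analysis, $\TT_n$ is rooted at $v_0$.

\begin{definition}
The \emph{branches} at $v$ are the components of $\TT_n\setminus\{v\}$, each rooted at the neighbor of $v$ that it contains. The \emph{binary centrality} $\Psi_n(v)$ is the second largest value of $S$ over the branches at $v$, counted with multiplicity. It is $0$ if there is only one branch. The \emph{rank} of $v$ is
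\[
R_n(v)=\#\{u\in\GG_n:\Psi_n(u)\ge\Psi_n(v)\}.
\]
\end{definition}

The value $S(\bt)$ is one plus the two largest values of $S$ among the subtrees of the children of the root. Hence two passes through the skeleton, storing the three largest branch values at each vertex, compute all the $\Psi_n(v)$. The total cost is $O(mn)$ operations. Since $m$ is the minimum degree of $\GG_n$, the algorithm needs no input besides the snapshot.

\begin{theorem}\label{thm:main}
There are $A\ge1$ and $\gamma>0$, depending only on $m,\pi,C_f,\rho$, such that for every admissible rule, every $i\ge0$ and every $z\ge1$,
\begin{equation}\label{eq:main}
P\Big(\frac{i+1}{z}\le R_n(v_i)\le z(i+1)\ \text{ for all }n\ge\max(i,1)\Big)\ge1-Az^{-\gamma}.
\end{equation}
In particular, let $\ep\in(0,1)$ and $K=\lceil(A/\ep)^{1/\gamma}\rceil$. With probability at least $1-\ep$, the root is among the $K$ vertices of largest binary centrality in $\GG_n$ for all $n$ simultaneously, however ties are broken.
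\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}
\item[(a)] For $m=1$ a polynomial budget is unavoidable. Linear preferential attachment is admissible, and it forces $K\ge c/\ep$ \cite{BDL17}. A constant factor error in the arrival time is also unavoidable, already under uniform attachment \cite[Proposition 1.2]{BBJ26}.
\item[(b)] We do not optimize $\gamma$. For a known fixed $f$, the explicit budgets of \cite{BB22,BH23} are preferable where they apply.
\item[(c)] The proof bounds the total number of vertices that ever tie with or overtake $v_i$. Hence, for every $K$, almost surely only finitely many vertices ever enter the top $K$. We do not claim that their order fixates.
\item[(d)] Lemma \ref{lem:peel} uses that $m$ is constant. We leave open the case of an unobserved, varying number of edges per vertex.
\end{itemize}
\end{remark}

\subsection{Limits of root finding}

In this subsection $m=1$ and $|\XX|=1$.

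\begin{proposition}\label{prop:fail}
For $C_f=2$ and any $\rho\in(0,1)$, there is an admissible rule under which the rank of the root tends to infinity almost surely, both for degree centrality and for Jordan centrality.
\end{proposition}

Assumption (H2) is empty when $\rho=1$. The next result shows that Theorem \ref{thm:main} fails at this endpoint, whatever algorithm is used.

\begin{theorem}\label{thm:hide}
For every $\zeta\in(0,1]$ there is a rule with all weights in $[1,1+\zeta]$ that has the following property. Any algorithm that sees the unlabeled tree $\GG_n$ and returns $o(\log n)$ vertices includes $v_0$ with probability tending to zero. This holds even if the algorithm is randomized and knows the rule.
\end{theorem}

\subsection{Outline of proof techniques}

\begin{enumerate}
\item In Section \ref{sec:embed} we run the network on a clock in which $v_n$ arrives at time about $\log n$. The young vertices of all subtrees then reproduce at rates given by one common \emph{environment}, determined by the functions $f_\ell$.

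\item In Section \ref{sec:det} we freeze the environment and define a scale $W(s)$ for the largest binary subtree below a vertex born at time $s$. This scale decays at least exponentially in $s$, and the normalized size has bounded moments of every order. The binary restriction is essential here. A hub may have so many late children that they dominate its subtree, but a binary subtree uses only two of them.

\item The true environment depends on the tree, so conditioning on it destroys the branching property. In Section \ref{sec:unif} we prove instead a concentration estimate that holds for all environments at once. On the time interval $(j,j+1]$, an environment and its entire future are summarized by a short code. The concentration is strong enough for a union bound over the codes, as in bracketing arguments for empirical processes \cite{VW96}. Old vertices are too few in any binary subtree to matter, which is why their weights may be arbitrary.

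\item It follows that every subtree is comparable to the same random function $W$, evaluated near its birth time. In Section \ref{sec:proof}, the decay of $W$ orders the vertices by age.
\end{enumerate}

\section{Continuous time embedding}\label{sec:embed}

\subsection{Controlled trees}

Let $\YY=\XX\sqcup\{0\}$ be the set of \emph{marks}, and put
\[
\Lambda=C_fm,\qquad \Lambda'=(m+1)|\YY|\Lambda,\qquad \lambda=\frac{\min_x\pi_x}{8C_fm}.
\]
Each vertex has a \emph{state} $(k,x)$, with degree $k\ge m$ and attribute $x$. Vertices receive \emph{hits}, each of which carries a mark. A hit raises the degree by one. If its mark is $y\in\XX$, it also creates a child in state $(m,y)$. Hits with mark $0$ will represent edges outside the skeleton. The \emph{mass} of a set of vertices is the sum of their degrees.

An \emph{environment} is a family $a=(a^y_s(k,x))$ of measurable functions of the time $s\ge0$, with $0\le a^y_s(k,x)\le\Lambda k$. It is \emph{fertile} if
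\[
\int_s^{s+1}\inf_{k,x}a^y_u(k,x)\,du\ge\lambda\qquad\text{for all }s\ge0,\ y\in\XX.
\]

\begin{definition}\label{def:ct}
A \emph{controlled tree} is a process $(\BB_s)_{s\ge0}$, adapted to a filtration $(\FF_s)$, that starts from one awake vertex of degree $m$ and evolves by hits, no two of them simultaneous. A new vertex may sleep until a stopping time, during which it is not hit, and is awake afterwards. Hits with mark $y$ on a vertex $w$ have a predictable intensity $q^y_s(w)\le\Lambda\deg(w)$. There are predictable processes $\alpha^y\ge0$, $y\in\XX$, such that $q^y_s(w)\ge\alpha^y_s$ for every awake $w$.

A controlled tree comes with a random environment $a$ and an event $\RR$ on which the following hold.
\begin{itemize}
\item[(R1)] The environment $a$ is fertile, and $\int_s^{s+1}\alpha^y_u\,du\ge\lambda$ for all $s\ge0$ and $y\in\XX$.
\item[(R2)] A vertex born at time $s$ sleeps for a time at most $e^{-s/2}$.
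\item[(R3)] At each time $s$, every awake vertex $w$ born after time $\rho s$ has $q^y_s(w)=a^y_s(k,x)$ for all $y\in\YY$, where $(k,x)$ is its state.
\end{itemize}
\end{definition}

We now embed the network. Let $\xi_\ell$ be i.i.d.\ mean one exponential variables, independent of everything else. Attach $e_\ell$ at time $\tau_\ell$, where $\tau_m=0$ and $\tau_\ell=\tau_{\ell-1}+\xi_\ell/\ell$, and put $\sigma_n=\tau_{mn}$. Give $e_\ell$ the mark $y_\ell=x_n$ if it is the retained edge of $v_n$, and $y_\ell=0$ otherwise. The vertex $v_n$ is born when its retained edge is attached. It is assigned degree $m$ from that moment and wakes at time $\sigma_n$. The filtration reveals $x_n$ and the position of the retained edge of $v_n$ at time $\sigma_{n-1}$, and it reveals the weights $\omega_\ell$ at time $\tau_{\ell-1}$.

Let $\Omega_\ell$ be the total weight when $e_\ell$ is attached. By (H1), $\ell/m\le\Omega_\ell\le2C_f\ell$. For $s\in(\tau_{\ell-1},\tau_\ell]$, an awake vertex $w$ has intensity $q^y_s(w)=1_{\{y=y_\ell\}}\,\ell\,\omega_\ell(w)/\Omega_\ell$. On the same interval we set
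\begin{equation}\label{eq:env}
a^y_s(k,x)=1_{\{y=y_\ell\}}\frac{\ell f_\ell(k,x)}{\Omega_\ell},\qquad \alpha^y_s=\frac{1_{\{y=y_\ell\}}}{2C_f}.
\end{equation}
Then $a$ is an environment, and the bounds on $q$ in Definition \ref{def:ct} hold.

\begin{lemma}\label{lem:embed}
For large $N$ there is an event $\RR_N$, with $P(\RR_N^c)\le C/N$, on which
\begin{equation}\label{eq:clock}
|\sigma_{n'}-\sigma_n-\log(n'/n)|\le1/10\qquad\text{for all }n'\ge n\ge N.
\end{equation}
Moreover, let $n\ge N$ be an index, possibly random, such that $\sigma_n$ is a stopping time. The subtree of $v_n$ in the skeleton, with time counted from $\sigma_n$, is a controlled tree with environment $a_{\sigma_n+\cdot}$ and with $\RR=\RR_N$.
\end{lemma}

\begin{proof}
Let $\phi^y_k=1_{\{x_k=y\}}\xi_\ell/\ell$, where $e_\ell$ is the retained edge of $v_k$. Let $\RR_N$ be the event that \eqref{eq:clock} holds and that, for all $n\ge N$ and $y\in\XX$,
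\begin{equation}\label{eq:RN}
\sum_{k=n+1}^{2n}\phi^y_k\ge\frac{\pi_y}{4m},\qquad \sigma_{n+1}-\sigma_n\le(n+1)^{-1/2}.
\end{equation}
The $\phi^y_k$ are independent over $k$, with mean at least $\pi_y/(mk)$ and variance $O(k^{-2})$. Apply Kolmogorov's maximal inequality to these variables and to the variables $\xi_\ell/\ell$. It shows that \eqref{eq:clock} and the first part of \eqref{eq:RN} fail with probability $O(1/N)$. Since $E(\sigma_{n+1}-\sigma_n)^4=O(n^{-4})$, Markov's inequality gives the same bound for the second part.

Now work on $\RR_N$. By \eqref{eq:clock}, every unit interval after $\sigma_N$ contains $[\sigma_k,\sigma_{2k}]$ for some $k\ge N$. So \eqref{eq:RN} and the bound $a^y_s(k,x)\ge\alpha^y_s$ give (R1).

A descendant $v_k$ of $v_n$ is born at a relative time $s\le\sigma_k-\sigma_n\le\log k$. It sleeps for at most $k^{-1/2}\le e^{-s/2}$, which is (R2).

Finally, if $v_k$ is attaching its edges at relative time $s$, then $k\le2ne^s$. A descendant $v_i$ born after relative time $\rho s$ has $i\ge ne^{\rho s}/2$. This exceeds $k^\rho$ once $N^{1-\rho}>4$, so (H2) gives (R3).
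\end{proof}

\subsection{Growth estimates}

We use Meyer's time change theorem \cite{Mey71} in the following form. Consider countably many counting processes started at time $s$, with no common jumps and with continuous compensators $A_i$. On an extension of the probability space, they can be written as $\Pi_i\circ A_i$, where the $\Pi_i$ are independent unit Poisson processes that are independent of $\FF_s$. When a compensator stays bounded, the corresponding Poisson process is completed independently.

\begin{lemma}\label{lem:growth}
Every controlled tree has the following properties.
\begin{itemize}
\item[(a)] At a stopping time $s$, take an $\FF_s$-measurable set of vertices of mass $k$. Let $M_u$ be the mass at time $s+u$ of these vertices together with the subtrees of their children born after $s$. Then $P(M_u>zke^{\Lambda'u}\mid\FF_s)\le4e^{-cz}$ for all $z>0$.
\item[(b)] The height of $\BB_j$ is at least $j^2$ with probability at most $Ce^{Cj-j^2}$.
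\item[(c)] There is a constant integer $B\ge1$ such that the following holds for all $s\ge0$ and integers $h\ge1$. There are events $F_v$, $v\in\BB_s$, which given $\FF_s$ are independent and have probability at most $e^{-h}$ each. On $\RR\setminus F_v$, the vertex $v$ is the top of a complete binary tree of depth $h$ whose other vertices are born in $(s,s+Bh]$.
\end{itemize}
Parts (a) and (c) also hold for processes started from any finite tree.
\end{lemma}

\begin{proof}
(a) The mass jumps by at most $m+1$, at a rate at most $|\YY|\Lambda$ times its value. It is therefore dominated by $m+1$ times a Yule process of rate $\Lambda'$ started from $k$ individuals. At time $u$ this Yule process is a sum of $k$ geometric variables $G$ of mean $e^{\Lambda'u}$, and $E\exp(e^{-\Lambda'u}G/2)\le4$. The claim follows from the inequalities of Jensen and Markov.

(b) A hit on $w$ raises $\sum_we^{\operatorname{depth}(w)}\deg(w)$ by at most $(1+em)e^{\operatorname{depth}(w)}$. By Gr\"onwall's inequality, this sum has mean at most $me^{Cj}$ at time $j$. Now use Markov's inequality.

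(c) Fix $y\in\XX$. After time $s$, keep each $y$-hit on $w$ with probability $\alpha^y/q^y(w)$. The kept hits on each awake vertex then have intensity $\alpha^y$. Starting from each $v\in\BB_s$, follow recursively the children created by the first two kept hits, and label them by $v$ and a binary word.

Apply the time change theorem to the kept hits of these labeled vertices. By (R1) and (R2), on $\RR$ each such vertex $w$ has its two children within time $2+\Gamma_w/\lambda$ of its birth, or of time $s$ if $w=v$. Here the $\Gamma_w$ are independent Gamma$(2,1)$ variables. Let $F_v$ be the event that these bounds add up to more than $Bh$ along some line of $h$ generations from $v$. As $Ee^{\Gamma_w/2}=4$,
\[
P(F_v\mid\FF_s)\le2^h(4e^\lambda)^he^{-\lambda Bh/2}.
\]
This is at most $e^{-h}$ if $B$ is large enough.
\end{proof}

From now on we fix this $B$ and put $\kappa=(\log2)/B<1$.

\section{Binary subtrees in a deterministic environment}\label{sec:det}

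Fix a deterministic environment $b$ and a \emph{horizon} $t\ge0$. In the \emph{$(b,t)$-process}, vertices never sleep and are hit independently at the rates $b^y_s(k,x)1_{\{s\le t\}}$. For $s\le t$, let $S_{s,x}$ be the final value of $S$ for this process started at time $s$ from one vertex in state $(m,x)$. Define
\[
V(s)=\max_{x\in\XX}ES_{s,x},\qquad W(s)=W^{b,t}(s)=\sup_{s\le s'\le t}e^{\kappa(s'-s)}V(s'),
\]
and put $W(s)=0$ for $s>t$. The value $W(s)$ depends on $b$ only through its restriction to $[s,t]$. By Lemma \ref{lem:growth}(a) and the definition,
\begin{equation}\label{eq:decay}
1\le W(s)<\infty\quad(s\le t),\qquad W(s+u)\le e^{-\kappa u}W(s)\quad(u\ge0).
\end{equation}

For a vertex $w$ present at time $s$, let $Z^1_w\ge Z^2_w$ be the two largest final values of $S$ among the subtrees of its children born after $s$. Missing values are $0$, and we put $Z^0_w=1$. These triples are independent over $w$, and their laws depend only on $s$ and on the state of $w$. Let $U_s(\bt)=U^{b,t}_s(\bt)$ be the expected final value of $S$ when the tree at time $s$, with its states, is $\bt$. Intersecting a final binary subtree with $\bt$ gives
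\begin{equation}\label{eq:U}
U_s(\bt)=E\Big[\max_T\sum_{w\in T}\ \sum_{i=0}^{2-o_T(w)}Z^i_w\Big],
\end{equation}
where $T$ runs over the binary subtrees of $\bt$. For $s\ge t$ we have $U_s(\bt)=S(\bt)$.

The constants in the next two lemmas do not depend on $b$, $s$ or $t$.

\begin{lemma}\label{lem:moment}
For every $p\ge5m\Lambda'/\kappa$ there is $C_p$ such that a vertex of degree $k$ at time $s$ satisfies
\[
E(Z^1)^p\le C_p\,k\,W(s)^p.
\]
Consequently $U_s(\bt)\le C\mass(\bt)\max(W(s),1)$.
\end{lemma}

\begin{proof}
We may assume $s\le t$. Let $s+u_1,s+u_2,\dots$ be the birth times of the later children of the vertex, and put $\Sigma_\theta=\sum_ie^{-\theta u_i}$. The number of these children born by time $s+u$ is dominated by $Y_u-k$, where $Y$ is a Yule process of rate $\Lambda'$ with $Y_0=k$. We have $EY_u=ke^{\Lambda'u}$ and $EY_u^2\le2k^2e^{2\Lambda'u}$. Integration by parts and Minkowski's inequality give, for $\theta\ge2\Lambda'$,
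\[
E\Sigma_\theta\le\frac{k\Lambda'}{\theta-\Lambda'},\qquad E\Sigma_\theta^2\le9k^2.
\]

Let $\mu_p=\sup_{s\le t,\,x}E(S_{s,x}/W(s))^p$. This is finite by Lemma \ref{lem:growth}(a), and $\mu_1\le1$. Let $S_1,S_2,\dots$ be the final values of the children. They are independent given the birth times and attributes. By \eqref{eq:decay},
\begin{align}
E(Z^1)^p&\le E\sum_iS_i^p\le\mu_p\,W(s)^p\,E\Sigma_{\kappa p},\label{eq:Z1}\\
E(Z^2)^p&\le E\sum_{i\ne i'}(S_iS_{i'})^{p/2}\le\mu_{p/2}^2\,W(s)^p\,E\Sigma_{\kappa p/2}^2.\notag
\end{align}
Take $k=m$, so that $E\Sigma_{\kappa p}\le1/4$. We have
\[
S_{s,x}^p=(1+Z^1+Z^2)^p\le2(Z^1)^p+C_p\big(1+(Z^2)^p\big),
\]
and therefore $\mu_p\le\frac12\mu_p+C_p(1+\mu_{p/2}^2)$. H\"older's inequality and $\mu_1\le1$ give $\mu_{p/2}^2\le\mu_p^{(p-2)/(p-1)}$. The exponent is less than one, so $\mu_p\le C_p$.

The first claim now follows from \eqref{eq:Z1} for general $k$. The second follows by bounding \eqref{eq:U} by $\sum_{w\in\bt}(1+2EZ^1_w)$.
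\end{proof}

\begin{lemma}\label{lem:lower}
If $b$ is fertile and $s\le t$, then $U_s(\bt)\ge c\,L(\bt)W(s)$.
\end{lemma}

\begin{proof}
In \eqref{eq:U}, fix a binary subtree with $L(\bt)$ leaves and keep only the terms of its leaves. It then suffices to show that $E(1+Z^1+Z^2)\ge cW(s)$ for a vertex in any state. If $t<s+1$, this holds because $W(s)\le C$ by Lemma \ref{lem:growth}(a).

Let $t\ge s+1$ and $1\le u\le t-s$. Choose $x$ attaining $V(s+u)$, and put $h=\lfloor(u-1)/B\rfloor$. By Lemma \ref{lem:growth}(c), with probability at least $1/2$ the vertex is, at time $s+u-1$, the top of a new complete binary tree of depth $h$. This is trivial if $h=0$.

In the next unit of time, each of the $2^h$ leaves has, with probability at least $(1-e^{-\lambda})e^{-|\YY|\Lambda m}$, a child that is in state $(m,x)$ at time $s+u$. Attach to each leaf one such child, if there is one, together with its best final binary subtree. The result is still binary, so
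\[
E(Z^1+Z^2)\ge c\,2^hV(s+u)\ge c\,e^{\kappa u}V(s+u).
\]
Taking the supremum over $u$ gives $E(Z^1+Z^2)\ge cW(s+1)$.

For $s'\in[s,s+1]$, the Markov property at time $s+1$, Lemma \ref{lem:moment} and Lemma \ref{lem:growth}(a) give $V(s')\le CW(s+1)$. Hence $W(s)\le CW(s+1)$, which completes the proof.
\end{proof}

\section{Estimates for adaptive environments}\label{sec:unif}

Let $\BB$ be a controlled tree with environment $a$. We write $W^{a,t}$ and $U^{a,t}$ for the deterministic functionals of Section \ref{sec:det}, evaluated at the realized environment. They are not conditional expectations for $\BB$, since $a$ may depend on the whole evolution. Nevertheless they describe the growth of $\BB$.

\begin{proposition}\label{prop:key}
For all large integers $J$,
\begin{align}
P\big(\RR\cap\{S(\BB_t)>e^{3\Lambda'J}\,W^{a,t}(0)\text{ for some }t\ge0\}\big)&\le e^{-cJ^2},\label{eq:up}\\
P\big(\RR\cap\{S(\BB_t)<W^{a,t}(J)\text{ for some }t\ge0\}\big)&\le e^{-cJ}.\label{eq:low}
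\end{align}
\end{proposition}

The proof shows that $U^{a,t}_j(\BB_j)$ changes very little from one integer time to the next.

\subsection{Old and young vertices}

Put $\beta=\lceil\Lambda'/\kappa\rceil+1\ge2$ and $\eta=\min\{\kappa/(54\beta),\,(1-\rho)/(2B)\}$. For a large integer $j$, define
\[
h=\lfloor\eta j\rfloor,\quad r=r_j=2^h,\quad D=r^\beta,\quad \Delta=D^3,\quad \delta=\Delta^{-5},\quad L_j=L(\BB_j)+e^{\kappa j/2}.
\]
The number $r$ grows exponentially in $j$, so any positive power of it dominates any fixed power of $j$. Also
\begin{equation}\label{eq:scales}
r^6\le\Delta,\qquad \Delta^9\le e^{\kappa j/2}\le L_j,\qquad e^{-(j-1)/2}\le\delta,\qquad j-Bh\ge\rho(j+1).
\end{equation}

A vertex of $\BB_j$ is \emph{old} if it belongs to $\BB_{j-Bh}$, and \emph{young} otherwise. A \emph{bush} is the subtree in $\BB_j$ of a young child of an old vertex. Call time $j$ \emph{typical} if the following hold.
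\begin{itemize}
\item[(T1)] $\BB_j$ has mass at most $e^{2\Lambda'j}$ and height less than $j^2$.
\item[(T2)] Every bush has mass at most $D$.
\item[(T3)] $L(\BB_{j-Bh})\le2L_j/r$.
\end{itemize}
This event belongs to $\FF_j$. A rooted tree is the union of the paths from the root to its leaves. So at a typical time, every binary subtree $T$ of $\BB_j$ satisfies
\begin{equation}\label{eq:T}
|T|\le j^2L_j,\qquad \#\{\text{old vertices of }T\}\le\frac{2j^2L_j}{r},\qquad \#\{\text{bushes meeting }T\}\le\frac{4j^2L_j}{r}.
\end{equation}

\begin{lemma}\label{lem:typical}
For large $j$, $P(\RR\cap\{j\text{ is not typical}\})\le e^{-cj^2}$.
\end{lemma}

\begin{proof}
For (T1) use Lemma \ref{lem:growth}(a) and (b).

For (T2), apply Lemma \ref{lem:growth}(a) at the birth time of each of the first $e^{2\Lambda'j}$ vertices, with $u=Bh$ and $z=j^2$. Note that $j^2me^{\Lambda'Bh}=j^2mr^{\Lambda'/\kappa}\le D$.

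For (T3), let $k=L(\BB_{j-Bh})$. If $k\le j^2$, then (T3) holds by \eqref{eq:scales}. Otherwise apply Lemma \ref{lem:growth}(c) to the $k$ leaves of an optimal binary subtree of $\BB_{j-Bh}$. The conditional probability that at least half of their events $F_v$ occur is at most $2^ke^{-hk/2}\le e^{-j^2}$. If fewer occur, then on $\RR$ we have $L(\BB_j)\ge rk/2$.
\end{proof}

\subsection{One unit of time}

We need a concentration inequality for maxima over binary subtrees.

\begin{lemma}\label{lem:conc}
Let $\bt$ be a finite rooted tree, and let $g_v:\{0,1,2\}\to[0,M]$, $v\in\bt$, be independent random functions. Put $X=\max_T\sum_{v\in T}g_v(o_T(v))$, with the maximum over binary subtrees. Let $\bar X$ be any conditional expectation of $X$. Then for $z>0$,
\[
P(|\bar X-EX|\ge z)\le2\exp\Big(-\frac{z^2}{2M(EX+z)}\Big).
\]
\end{lemma}

\begin{proof}
Let $X_v$ be the maximum with $g_v$ replaced by $0$. Evaluating it at an optimizer for $X$ shows that $0\le X-X_v\le M$ and $\sum_v(X-X_v)\le X$. Thus $X/M$ is self-bounding. By \cite[Theorem 6.12]{BLM13}, for all real $\theta$,
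\[
\log Ee^{\theta(X-EX)/M}\le(e^\theta-1-\theta)\,EX/M.
\]
By Jensen's inequality the same bound holds for $\bar X$. The Chernoff bound gives the claim.
\end{proof}

\begin{lemma}\label{lem:step}
For large $j$, the following holds on $\RR$ outside an event of probability at most $e^{-cj^2}$. Time $j$ is typical and, for all $t\ge j$,
\begin{equation}\label{eq:step}
\big|U^{a,t}_{j+1}(\BB_{(j+1)\wedge t})-U^{a,t}_j(\BB_j)\big|\le r^{-1/2}L_j\,W^{a,t}(j).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:typical} we may condition on $\FF_j$ and assume that $j$ is typical. All probabilities below are conditional.

\medskip\noindent
\textbf{Step 1: clocks.}
Divide $(j,j+1]$ into consecutive \emph{slots} $I_1,\dots,I_{1/\delta}$ of length $\delta$. Label each potential new vertex by its parent, its attribute, and its order among the new children of that parent with that attribute. The time change theorem gives independent unit Poisson processes $\Pi_{w,y,i}$, the \emph{clocks}, such that
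\begin{equation}\label{eq:clocks}
\#\{y\text{-hits on }w\text{ in }I_i\cap(j,s]\}=\Pi_{w,y,i}\Big(\int_{I_i\cap(j,s]}q^y_u(w)\,du\Big).
\end{equation}

The same clocks can drive other evolutions from $\BB_j$. By a \emph{history} we mean any evolution on $(j,j+1]$ that satisfies \eqref{eq:clocks} for some rates $0\le q^y_u(w)\le\Lambda\deg(w)$, which vanish before the birth of $w$. This is a pathwise notion, and no adaptedness is required. In a history, the \emph{cluster} of $v\in\BB_j$ consists of $v$ and the subtrees of its children born after $j$, together with their states.

Let $b$ be an environment and $t\ge j$. A history is \emph{compatible} with $(b,t)$ if all vertices in the clusters of young vertices have the rates $b^y_s(k,x)1_{\{s\le t\}}$, with one exception. Each of them may sleep for a time at most $\delta$ after its birth, or after time $j$ if it is already present then. By (R2), (R3) and \eqref{eq:scales}, on $\RR$ the true evolution stopped at $t$ is compatible with $(a,t)$, for every $t\ge j$. For deterministic $(b,t)$, the clocks also produce a copy of the $(b,t)$-process, which is compatible with $(b,t)$.

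In the \emph{maximal} history all rates equal $\Lambda\deg(w)$. It dominates every history. Indeed, as long as its hit counts are at least as large, so are its degrees and its integrated rates, and \eqref{eq:clocks} preserves the comparison at the next hit.

Let $\EE$ be the event that, in the maximal history, the final mass is at most $e^{3\Lambda'j}$ and every new vertex has a subtree with at most $j^2$ vertices. By Lemma \ref{lem:growth}(a) and a union bound, $P(\EE^c)\le e^{-cj^2}$. On $\EE$, a binary subtree of the final tree of any history has at most $1+2j^2\le j^3$ vertices in each cluster.

\medskip\noindent
\textbf{Step 2: codes.}
Put $Q=r^{1/4}$. Given $(b,t)$ with $t\ge j$, consider the variables $Z^0,Z^1,Z^2$ of a vertex at time $j+1$, and set
\[
\hat Z^i=\frac1r\Big\lfloor r\min\Big(\frac{Z^i}{W^{b,t}(j)},\,Q\Big)\Big\rfloor .
\]
The triple $\hat Z=(\hat Z^0,\hat Z^1,\hat Z^2)$ lies in a fixed set of at most $r^6$ points. The \emph{code} of $(b,t)$ lists the following integers, for every state $(k,x)$ with $k\le\Delta$:
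\begin{itemize}
\item $\big\lfloor\delta^{-2}\int_{I_i}b^y_s(k,x)1_{\{s\le t\}}\,ds\big\rfloor$, for every slot $I_i$ and mark $y$;
\item $\big\lfloor e^{j^2}P(\hat Z=z)\big\rfloor$, for a vertex in this state and every possible value $z$.
\end{itemize}
The logarithm of the number of codes is at most
\begin{equation}\label{eq:entropy}
C\Delta^6\log\Delta+C\Delta r^6j^2\le\Delta^7.
\end{equation}
For every code that occurs, fix a deterministic pair with that code, its \emph{representative}. In Steps 3 to 5 we work with one code.

\medskip\noindent
\textbf{Step 3: the code determines most clusters.}
Let $v$ be young, and run its cluster according to the representative, without sleeping. Suppose that the cluster has mass at most $\Delta$ at the start of $I_i$. Consider the clocks for $I_i$ that belong to its vertices, or to the next child of any attribute of one of its vertices. Call their points in $[0,2\Lambda\Delta\delta]$ the \emph{alarms} of $I_i$. There are at most $C\Delta$ such clocks, and they are independent of the earlier slots. So the number of alarms is conditionally Poisson with mean at most $C\Delta^2\delta$.

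Call $v$ \emph{stable} if all of the following hold, and \emph{unstable} otherwise.
\begin{itemize}
\item[(i)] The final mass of the cluster is at most $\Delta$.
\item[(ii)] The slot $I_1$ has no alarm, and any two consecutive slots have at most one alarm in total.
\item[(iii)] No alarm of a clock $\Pi_{w,y,i}$, with $w$ present at the start of $I_i$, is within $\delta^2$ of the integral over $I_i$ of the representative's $y$-rate for the state of $w$ at that moment.
\end{itemize}
By (T2), $v$ has degree at most $D$. Lemma \ref{lem:growth}(a) and a union bound over the slots give
\begin{equation}\label{eq:unstable}
P(v\text{ is unstable})\le C\Big(\frac D\Delta+\Delta^2\delta+\frac{(\Delta^2\delta)^2}{\delta}+\frac{\Delta\delta^2}{\delta}\Big)\le\frac1D .
\end{equation}
These events are independent over $v$, because different clusters use different clocks.

We claim that a stable vertex has the same final cluster in every history compatible with any pair that has the given code. Suppose that such a history agrees with the representative at the start of a slot. Up to the second hit in the cluster during this slot, all integrated rates are at most $2\Lambda\Delta\delta$. So each of the first two hits would use an alarm.

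If the slot has no alarm, there is no hit. If it has one alarm, there is at most one hit. In that case (ii) shows that this is not the first slot and that nobody was born in the previous slot, so the whole cluster is awake. The alarm produces a hit exactly when it belongs to a vertex that is present and lies below the corresponding rate integral. The integrals for the two pairs differ by less than $\delta^2$, so by (iii) the outcome is the same. The claim follows by induction over the slots.

\medskip\noindent
\textbf{Step 4: concentration for each code.}
Let $H$ be the largest number of unstable vertices in a binary subtree of $\BB_j$. A bush has at most $D$ vertices. By \eqref{eq:unstable}, it contains $j^2$ or more unstable vertices with probability at most $1/(j^2)!$. By (T1), the maximum of this count over all bushes has mean at most $2j^2$. So \eqref{eq:T} gives $EH\le8j^4L_j/r$. Lemma \ref{lem:conc} with $M=1$ yields
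\begin{equation}\label{eq:H}
P(H>j^5L_j/r)\le2e^{-L_j/r^3}.
\end{equation}

Next, given the clocks, assign independent triples $\hat Z_w$ to the vertices of the stable clusters, using the representative's laws for their final states. For stable $v$ and $o\in\{0,1,2\}$, consider the sum in \eqref{eq:U} at time $j+1$, with $\hat Z$ in place of $Z$. Let $g_v(o)$ be the largest contribution that the cluster of $v$ can make to this sum when the subtree contains $v$ and exactly $o$ of its children in $\BB_j$. We cap $g_v$ at $M=3j^3Q$. For old or unstable $v$, put $g_v=0$.

The functions $g_v$ are independent. Let $X$ be the maximum in Lemma \ref{lem:conc} for the tree $\BB_j$, and let $\bar X$ be its conditional expectation given the clocks. By \eqref{eq:T}, $EX\le Mj^2L_j$. Hence
\begin{equation}\label{eq:X}
P(|\bar X-EX|>L_j/r)\le2\exp\Big(-\frac{L_j}{4M^2j^2r^2}\Big)\le2e^{-L_j/r^3}.
\end{equation}
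By \eqref{eq:scales}, $L_j/r^3\ge\Delta^8$. In view of \eqref{eq:entropy}, \eqref{eq:H} and \eqref{eq:X}, with probability at least $1-e^{-j^2}$ we have
\begin{equation}\label{eq:all}
H\le j^5L_j/r\quad\text{and}\quad|\bar X-EX|\le L_j/r\qquad\text{for all codes simultaneously.}
\end{equation}

\medskip\noindent
\textbf{Step 5: from codes to environments.}
Let $(b,t)$ be any pair with the given code, and write $W=W^{b,t}(j)$. Let $\bt'$ be the final tree of a history compatible with $(b,t)$. We claim that on $\EE$,
\begin{equation}\label{eq:compare}
\Big|\frac{U^{b,t}_{j+1}(\bt')}{W}-\bar X\Big|\le2+\frac{3j^5L_j}{r}+M\Big(\frac{2j^2L_j}{r}+H\Big).
\end{equation}
To see this, divide \eqref{eq:U} by $W$ and make four changes in turn.
\begin{enumerate}
\item Truncate each $Z^i_w/W$ at $Q$. By Lemma \ref{lem:moment} and \eqref{eq:decay}, this changes the expectation by at most $2C_pe^{3\Lambda'j}Q^{1-p}$. This is at most $1$ for a large fixed $p$.
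\item Round down to $\hat Z^i_w$. A binary subtree of $\bt'$ has at most $j^5L_j$ vertices, so the change is at most $3j^5L_j/r$. Each cluster now contributes at most $M$, so the cap in $g_v$ has no effect.
\item Discard the contributions of the clusters of old and unstable vertices. By \eqref{eq:T}, the change is at most $M(2j^2L_j/r+H)$. By Step 3, the remaining clusters are those of the representative.
\item Replace the laws of the remaining $\hat Z_w$ by those of the representative. There are at most $\Delta e^{2\Lambda'j}$ such vertices, all of degree at most $\Delta$. Each law moves by at most $r^6e^{-j^2}$ in total variation, and the maximum is bounded by $Me^{2\Lambda'j}$. So the change is at most $1$.
\end{enumerate}
The result of these changes is $\bar X$, which proves \eqref{eq:compare}.

Now apply \eqref{eq:compare} to the $(b,t)$-process and average over the clocks. The Markov property gives $EU^{b,t}_{j+1}(\bt')=U^{b,t}_j(\BB_j)$. Off $\EE$, both terms on the left of \eqref{eq:compare} are at most $CM$ times the final mass of the maximal history, by Lemma \ref{lem:moment} and the cap. This mass has second moment at most $e^{Cj}$. By the Cauchy--Schwarz inequality, the event $\EE^c$ therefore contributes at most $1$. Using the bound on $EH$, we get
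\begin{equation}\label{eq:mean}
\Big|\frac{U^{b,t}_j(\BB_j)}{W}-EX\Big|\le Cj^8r^{-3/4}L_j .
\end{equation}
This inequality does not involve the clocks, and it holds for every pair with the given code.

Suppose finally that $\EE$ and \eqref{eq:all} hold. Then \eqref{eq:compare} and \eqref{eq:mean} give
\[
\big|U^{b,t}_{j+1}(\bt')-U^{b,t}_j(\BB_j)\big|\le Cj^8r^{-3/4}L_j\,W^{b,t}(j)\le r^{-1/2}L_j\,W^{b,t}(j)
\]
for all pairs $(b,t)$ with $t\ge j$ and all compatible histories at once. On $\RR$ we may therefore take $b=a$ and the true history stopped at $t$. This is \eqref{eq:step}.
\end{proof}

\subsection{Summing over time}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Work on $\RR$, and suppose that the conclusion of Lemma \ref{lem:step} holds for all $j\ge J$. This excludes an event of probability at most $e^{-cJ^2}$. Fix $t$ and write $W=W^{a,t}$.

If $t<J$, then $S(\BB_t)\le e^{2\Lambda'J}W(0)$ by (T1), and $W(J)=0$. So both desired bounds hold.

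Let $t\ge J$. Put $u_j=U^{a,t}_j(\BB_{j\wedge t})$ and $u_*=e^{\kappa J/2}W(J)$. For $J\le j\le t$, Lemma \ref{lem:lower} and \eqref{eq:decay} give $L_jW(j)\le Cu_j+u_*$. So \eqref{eq:step} implies
\[
|u_{j+1}-u_j|\le Cr_j^{-1/2}(u_j+u_*).
\]
The numbers $r_j^{-1/2}$ are summable, and $u_{\lfloor t\rfloor+1}=S(\BB_t)$. For large $J$ we conclude that
\begin{equation}\label{eq:sandwich}
\tfrac12(u_J+u_*)\le S(\BB_t)+u_*\le2(u_J+u_*).
\end{equation}
By Lemma \ref{lem:moment}, (T1) and \eqref{eq:decay}, we have $u_J+u_*\le Ce^{2\Lambda'J}W(0)$. This proves \eqref{eq:up}.

Now apply Lemma \ref{lem:growth}(c) at time $0$. Outside a further event of probability at most $e^{-\lfloor J/B\rfloor}$, which does not depend on $t$, we have $L(\BB_J)\ge e^{\kappa J}/2$. Lemma \ref{lem:lower} then gives $u_J\ge ce^{\kappa J}W(J)\ge3u_*$. By \eqref{eq:sandwich}, $S(\BB_t)\ge u_*\ge W(J)$, which proves \eqref{eq:low}.
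\end{proof}

\section{Admissible rules: Proof of Theorem \ref{thm:main}}\label{sec:proof}

We return to the network. Let $a$ be the environment \eqref{eq:env}, and write $W_n=W^{a,\sigma_n}$. Let $S_n(v)$ be the value of $S$ for the subtree of $v$ in $\TT_n$.

At most one branch at $v$ is not the subtree of a child of $v$. Hence, for any two distinct children $u,u'$ of $v$ in $\TT_n$,
\begin{equation}\label{eq:psi}
\min\{S_n(u),S_n(u')\}\le\Psi_n(v)\le S_n(v).
\end{equation}
The upper bound holds for every vertex, whether or not it has two children.

Fix $i\ge0$ and a large integer $J$. Put $N=\lceil(i+1)e^J\rceil$ and $s_*=\sigma_N+2J+1$.

\medskip\noindent
\textbf{Step 1: the vertex $v_i$ has large centrality.}
Given the past, the retained edge of $v_n$, $n>N$, goes to $v_i$ with probability at least $1/(2C_fmn)$. So with probability at least $1-Ce^{-cJ}$, the vertex $v_i$ has a child with index in $(N,Ne^{J/2}]$ and a child with index in $(Ne^{J/2},Ne^J]$. On this event and $\RR_N$, its first two children $u,u'$ with index above $N$ wake before time $s_*-J$, by \eqref{eq:clock}.

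The waking times of $u$ and $u'$ are almost surely finite stopping times. By Lemma \ref{lem:embed}, the bound \eqref{eq:low} applies to both subtrees. Their environments are time shifts of the same $a$, and $W_n$ is nonincreasing. By \eqref{eq:psi}, there is therefore an event $\EE_*\subset\RR_N$, with $P(\EE_*^c)\le Ce^{-cJ}$, on which
\begin{equation}\label{eq:early}
\Psi_n(v_i)\ge W_n(s_*)\ge1\qquad\text{whenever }\sigma_n\ge s_*.
\end{equation}

\medskip\noindent
\textbf{Step 2: later vertices have smaller centrality.}
Let $k\ge Ne^{8J}$ and $\theta=\log(k/N)$. Apply \eqref{eq:up} to the subtree of $v_k$, with $\lfloor\kappa\theta/(12\Lambda')\rfloor$ in place of $J$. This gives an event $\EE_k$ with
\[
P(\EE_k)\le e^{-c\theta^2}\le(N/k)^2,
\]
such that on $\RR_N\setminus\EE_k$ we have $S_n(v_k)\le e^{\kappa\theta/4}W_n(\sigma_k)$ for all $n\ge k$. On $\RR_N$ we also have $\sigma_k-s_*\ge\theta-2J-2\ge\theta/2$. By \eqref{eq:psi}, \eqref{eq:decay} and \eqref{eq:early}, on $\EE_*\setminus\EE_k$,
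\begin{equation}\label{eq:beat}
\Psi_n(v_k)\le e^{-\kappa\theta/4}W_n(s_*)<\Psi_n(v_i)\qquad\text{for all }n\ge k.
\end{equation}

\medskip\noindent
\textbf{Step 3: upper bound on the rank.}
The expected number of $k\ge Ne^{8J}$ for which $\EE_k$ occurs is at most $2Ne^{-8J}$. So this number exceeds $N$ with probability at most $2e^{-8J}$. By \eqref{eq:beat}, with probability at least $1-Ce^{-cJ}$, the number of vertices that ever tie with or overtake $v_i$ is at most
\[
Ne^{8J}+1+N\le(i+1)e^{10J}.
\]
Take $J=\lfloor(\log z)/10\rfloor$. This gives the upper bound in \eqref{eq:main} for large $z$ and some $\gamma>0$. Bounded $z$ is handled by increasing $A$.

\medskip\noindent
\textbf{Step 4: lower bound on the rank.}
Apply \eqref{eq:beat} to a single $k$, with $J=\lfloor\frac1{10}\log\frac{k}{i+1}\rfloor$. After adjusting the constants, we obtain for all $k>i$
\begin{equation}\label{eq:pair}
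P\big(\Psi_n(v_k)\ge\Psi_n(v_i)\text{ for some }n\ge k\big)\le C\Big(\frac{i+1}{k}\Big)^\gamma .
\end{equation}
We now bound the rank of $v_k$ from below. Ranks are at least one, so we may assume $16\le z<k+1$. Put $d=\lceil(k+1)/z\rceil$, so that $2d\le8k/z\le k/2$.

If $R_n(v_k)<(k+1)/z$ for some $n\ge k$, then $v_k$ overtakes at least $d$ of the vertices $v_0,\dots,v_{2d-1}$. By \eqref{eq:pair}, the expected number of these vertices that it ever overtakes is at most $2dC(8/z)^\gamma$. Markov's inequality gives the lower bound in \eqref{eq:main}.

The last assertion of the theorem is the case $i=0$, $z=K$. \qed

\section{Hiding the root: Proofs of Proposition \ref{prop:fail} and Theorem \ref{thm:hide}}\label{sec:neg}

In this section $m=1$. We use the embedding of Athreya and Karlin \cite{AK68}, in which each vertex reproduces at a rate equal to its weight. Deleting the edge $v_0v_1$ splits the tree into the \emph{side} of $v_0$ and the side of $v_1$. Let $Y^0_t$ and $Y^1_t$ be their sizes at time $t$. Recall that a Yule process of rate $\theta$, multiplied by $e^{-\theta t}$, converges almost surely to a positive finite limit.

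\begin{proof}[Proof of Proposition \ref{prop:fail}]
Let $u_1=v_1$, and let $u_{k+1}$ be the first child of $u_k$. When $v_n$ arrives, give weight $2\deg(u_k)$ to each $u_k$ whose index is at most $n^\rho$. Give weight $1$ to all other vertices. This rule is admissible, and (H1) excludes explosion.

The process $Y^0$ is a Yule process of rate $1$. Each $u_k$ is eventually born, and after a finite stopping time its degree is a Yule process of rate $2$. So for every $k$, eventually $\deg(u_k)>Y^0_t\ge\deg(v_0)$.

In $\GG_n$, the largest branch at $u_k$ has at most $n+1-\deg(u_k)$ vertices. The largest branch at $v_0$ has at least $n+1-Y^0_t$ vertices. Hence every $u_k$ eventually stays strictly ahead of $v_0$ under both measures.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hide}]
The rule draws $\theta$ uniformly from $(0,\zeta)$. It then gives weight $1$ to the side of $v_0$ and weight $1+\theta$ to the side of $v_1$. Given $\theta$, the processes $Y^0$ and $Y^1$ are independent Yule processes of rates $1$ and $1+\theta$.

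Put $\nu=n+1$, and let $p_k$ be the probability that the side of $v_0$ in $\GG_n$ has size $k$. Given this event, the two sides are independent uniform attachment trees of sizes $k$ and $\nu-k$. Fix an algorithm with budget $K$, and let $q_k$ be its conditional probability of success. We claim that
\begin{equation}\label{eq:palm}
\sum_{k=1}^{\nu-1}\frac{q_k}{k}\le K.
\end{equation}

Indeed, a uniform attachment tree on $\nu$ vertices is uniform among the $(\nu-1)!$ increasing trees. Consider such a tree together with a child of its root whose subtree has size $k$. This pair is specified by a set of $k$ non-root labels, an increasing tree on that set, and an increasing tree on its complement. The number of pairs is
\[
\binom{\nu-1}{k}(k-1)!\,(\nu-k-1)!=\frac{(\nu-1)!}{k}.
\]
Up to isomorphism, a uniformly chosen pair has the conditional law of $(\GG_n,v_0)$ described above. So if the algorithm is run on a uniform attachment tree, it returns on average $q_k/k$ children of the root with subtree size $k$. Summing over $k$ proves \eqref{eq:palm}.

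Next we bound $kp_k$ for $k\le\nu/2$. Let $y_k(t)=kP(Y^0_t=k)=ke^{-t}(1-e^{-t})^{k-1}$, which is a probability density on $(0,\infty)$. The probability that $(Y^0,Y^1)$ visits $(k,\nu-k)$ equals the expected time spent there times the exit rate. The exit rate is at most $3(\nu-k)$, so
\[
kp_k\le3\int_0^\infty y_k(t)\,E\big[y_{\nu-k}((1+\theta)t)\big]\,dt .
\]
For $t\ge\frac14\log\nu$, the expectation over $\theta$ is at most $1/(\zeta t)\le4/(\zeta\log\nu)$. For smaller $t$, it is at most $\nu(1-\nu^{-1/2})^{\nu/2-1}=o(1/\log\nu)$. Hence $kp_k\le13/(\zeta\log\nu)$ for large $\nu$, uniformly in $k\le\nu/2$.

By \eqref{eq:palm}, the probability of success is
\[
\sum_kp_kq_k\le\frac{13K}{\zeta\log\nu}+\sum_{k>\nu/2}p_k .
\]
The last sum tends to zero because $Y^1_t/Y^0_t\to\infty$ almost surely. The first term tends to zero when $K=o(\log n)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFKLT24}
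L.~Addario-Berry, C.~Fontaine, R.~Khanfir, L.-R.~Langevin and S.~T\^etu.
Optimal root recovery for uniform attachment trees and $d$-regular growing trees. Preprint, 2024.

\bibitem{AK68}
K.~B.~Athreya and S.~Karlin.
Embedding of urn schemes into continuous time Markov branching processes and related limit theorems.
\emph{Ann. Math. Statist.} 39 (1968), 1801--1817.

\bibitem{BB21}
S.~Banerjee and S.~Bhamidi.
Persistence of hubs in growing random networks.
\emph{Probab. Theory Related Fields} 180 (2021), 891--953.

\bibitem{BB22}
S.~Banerjee and S.~Bhamidi.
Root finding algorithms and persistence of Jordan centrality in growing random trees.
\emph{Ann. Appl. Probab.} 32 (2022), 2180--2210.

\bibitem{BH23}
S.~Banerjee and X.~Huang.
Degree centrality and root finding in growing random networks.
\emph{Electron. J. Probab.} 28 (2023), paper no.~42.

\bibitem{BBJ26}
J.~B\"aumler, S.~Briend and J.~Jorritsma.
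History estimation in random recursive trees: pointwise approach via iterated Jordan centralities.
arXiv:2606.24465, 2026.

\bibitem{BS26}
S.~Bhamidi and A.~Sakanaveeti.
Subcritical percolation and network archaeology on random recursive tree substrate networks.
arXiv:2607.21428, 2026.

\bibitem{BS95}
A.~Blum and J.~Spencer.
Coloring random and semi-random $k$-colorable graphs.
\emph{J. Algorithms} 19 (1995), 204--234.

\bibitem{BLM13}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BCL23}
S.~Briend, F.~Calvillo and G.~Lugosi.
Archaeology of random recursive dags and Cooper--Frieze random networks.
\emph{Combin. Probab. Comput.} 32 (2023). arXiv:2207.14601.

\bibitem{BGLS24}
S.~Briend, C.~Giraud, G.~Lugosi and D.~Sulem.
Estimating the history of a random recursive tree.
arXiv:2403.09755, 2024.

\bibitem{BDL17}
S.~Bubeck, L.~Devroye and G.~Lugosi.
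Finding Adam in random growing trees.
\emph{Random Structures Algorithms} 50 (2017), 158--172.

\bibitem{CCLLR24}
A.~Contat, N.~Curien, P.~Lacroix, E.~Lasalle and V.~Rivoirard.
Eve, Adam and the preferential attachment tree.
\emph{Probab. Theory Related Fields} 190 (2024).

\bibitem{CX21}
H.~Crane and M.~Xu.
Inference on the history of a randomly growing tree.
\emph{J. R. Stat. Soc. Ser. B} 83 (2021). arXiv:2005.08794.

\bibitem{DLM26}
L.~Devroye, G.~Lugosi and N.~Maitra.
Finding Adam in noisy trees.
arXiv:2607.18201, 2026.

\bibitem{JL16}
V.~Jog and P.-L.~Loh.
Analysis of centrality in sublinear preferential attachment trees via the Crump--Mode--Jagers branching process.
\emph{IEEE Trans. Netw. Sci. Eng.} 4 (2017), 1--12.

\bibitem{Mey71}
P.-A.~Meyer.
D\'emonstration simplifi\'ee d'un th\'eor\`eme de Knight.
In \emph{S\'eminaire de Probabilit\'es V}, Lecture Notes in Math. 191, Springer, 1971, 191--195.

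\bibitem{SMGS19}
J.~K.~Sreedharan, A.~Magner, A.~Grama and W.~Szpankowski.
Inferring temporal information from a snapshot of a dynamic network.
\emph{Sci. Rep.} 9 (2019), 3057.

\bibitem{VW96}
A.~W.~van der Vaart and J.~A.~Wellner.
\emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\end{document}
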